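# Non-Uniform Mapping with Memory: A Phase Transition at the Alphabet Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mappings with $S$ states are studied that turn one uniform $M$-ary digit into one channel input per step, with $M$ fixed and $S$ growing. For a target pmf $\boldsymbol t$ with $n$ positive entries, the least relative entropy rate is shown to change its behavior at $M=n$. If $\mathbb H(\boldsymbol t)<\log M<\log n$, it equals $S^{-\rho}$ up to powers of $\log S$, where $\rho$ is determined by a Rényi entropy. If $M=n$, it decays at least as a stretched exponential. If $M>n$, it is at most $\exp(-S/(\log S)^{c})$. This exponent is optimal up to the logarithmic factor whenever some entry of $\boldsymbol t$ is neither a multiple of $1/M$ nor a Liouville number. The same transition is proved for the gap to capacity of finite-input memoryless channels with linearly independent transition laws. There, capacity replaces $\mathbb H(\boldsymbol t)$, and the exponent of the power law is left undetermined.

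## I. Introduction

Polar codes and random linear codes achieve the mutual information of the uniform input distribution [1], [2]. The capacity-achieving probability mass function (pmf) $\boldsymbol t$ of a channel is usually not uniform. Gallager's remedy [2, p. 208] is to code over $M$ equiprobable symbols and map them many-to-one to the channel inputs. This produces an $M$-type pmf, i.e., one whose entries are multiples of $1/M$.

A large $M$ makes coding expensive. Böcherer [3] therefore asked how fast $M$-type pmfs can approach $\boldsymbol t$, and he bounded the relative entropy by $O(1/M)$. Böcherer and Geiger [4] improved this to $O(1/M^2)$. For almost every $\boldsymbol t$, only a power of $M$ is possible. Multilevel coding eases the decoding [5], but the number of code bits per channel use must still grow without bound.

An alternative is to keep $M$ fixed and give the mapping memory. Such finite-state shaping encoders were designed for partial response channels by Kavčić, Ma, and Varnica [6] and by Soriaga and Siegel [7]. The receiver works on the trellis of the mapping, so the number of states $S$ measures the complexity. This raises two questions.

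- **Q1** For fixed $M$, how fast can the output approach the target as $S$ grows?
- **Q2** How large must $M$ be for the convergence to be faster than every power law?

In this work, we show that the answer to Q2 is the number $n$ of positive entries of $\boldsymbol t$. For Q1, we obtain the following values of the least relative entropy rate.

| Interface | Least relative entropy rate for large $S$ |
|---|---|
| $\mathbb H(\boldsymbol t)<\log M<\log n$ | $S^{-\rho}$ up to powers of $\log S$, with $\rho$ given by (2) |
| $M=n$ | at most $\exp(-cS^{1/(2n+4)})$ |
| $M>n$ | at most $\exp(-S/(\log S)^c)$ |

For almost every $\boldsymbol t$, no mapping does better than $e^{-O(S)}$. The last two rows also bound the gap to capacity. Thus one surplus interface symbol and $\log(1/\epsilon)\,(\log\log(1/\epsilon))^{O(1)}$ trellis branches suffice for a gap $\epsilon$. The bound in [4] requires on the order of $\epsilon^{-1/2}$ branches.

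Generating a pmf from uniform digits is a classical topic [8], [9]. Draper and Saad [10], [11] bound the memory needed to do so at nearly the entropy rate. These generators may request a variable number of digits per output, whereas a mapping receives exactly one. The exponent $\rho$ is Jelinek's buffer overflow exponent from source coding [12]. We show that it also governs mappings, because generating precise probabilities costs only a polylogarithmic factor in states. Other borrowed ideas are credited where they are used.

Sec. II states the problem and Sec. III derives lower bounds. Sec. IV and Sec. V construct mappings for $M\le n$ and $M>n$, respectively. Sec. VI treats the gap to capacity.

## II. Problem Statement

Let $\boldsymbol t$ be a pmf on $\mathcal X=\{1,\dots,n\}$, $n\geq2$, with smallest entry $t_{\min}>0$. A *digit* is an element of $\{0,\dots,M-1\}$, $M\ge2$. Logarithms are natural. The variational distance $\|P-P'\|$ is half the $\ell_1$ distance. Positive constants $c$ and the constants in $O(\cdot)$ depend only on $M$, $\boldsymbol t$, and, in Sec. VI, the channel. They may change from line to line.

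### A. Mappings with Memory

A *machine* is a function $f$ that takes a state and a digit to an output symbol and a new state:
$$(X_i,\sigma_i)=f(\sigma_{i-1},U_i).$$
The digits $U_i$ are independent, uniform, and independent of $\sigma_0$. An *$(M,S)$-mapping* is a machine with at most $S$ states whose state chain is irreducible and starts in its stationary pmf. Periodic chains are allowed, and any clock counts as part of the state. Gallager's mapping is the case $S=1$. As in that case, we do not require invertibility.

### B. Minimizing the Relative Entropy Rate

Let $P_k$ be the pmf of $X^k=X_1\cdots X_k$. By stationarity, $\mathbb D(P_k\|\boldsymbol t^k)$ is superadditive in $k$, so
$$\delta(f):=\lim_{k\to\infty}\frac{\mathbb D(P_k\|\boldsymbol t^k)}k=\sup_k\frac{\mathbb D(P_k\|\boldsymbol t^k)}k.\tag{1}$$
Let $\delta(M,S)$ be the minimum of $\delta(f)$ over all $(M,S)$-mappings. The entropy rate of the output is at most $\log M$, so $\delta(M,S)\to0$ requires $\log M\ge\mathbb H(\boldsymbol t)$.

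Our constructions give machines that may be reducible, with a state pmf that is stationary only over $k$ steps. This suffices to bound $\delta(M,S)$. Averaging over the $k$ shifts gives a stationary pmf, which is a mixture of the stationary pmfs of the closed classes. Finite mixing changes entropies by a bounded amount. The rate of the machine is therefore an average of the rates of its closed classes, and we keep the best class.

## III. Limits on the Convergence Rate

### A. Power Law for $M<n$

Suppose $\mathbb H(\boldsymbol t)<\log M<\log n$. Then $\boldsymbol t$ is not uniform, and its Rényi entropy decreases strictly from $\log n$ to $\mathbb H(\boldsymbol t)$ as the order goes from $0$ to $1$. Hence there is a unique $\rho>0$ with
$$\frac{1+\rho}{\rho}\log\sum_x t_x^{1/(1+\rho)}=\log M.\tag{2}$$
Let $\boldsymbol r$ be the pmf proportional to $t_x^{1/(1+\rho)}$. By (2),
$$t_x=r_x(Mr_x)^\rho.\tag{3}$$

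**Proposition 1.** *If $\mathbb H(\boldsymbol t)<\log M<\log n$, then $\delta(M,S)\ge S^{-\rho}(\log S)^{-c}$ for large $S$.*

*Proof.* Put $\xi=\mathbb H(\boldsymbol r)-\log M$. By (3), $\rho\xi=\mathbb D(\boldsymbol r\|\boldsymbol t)>0$. Let
$$k=\lceil(\log S+(n+1)\log\log S)/\xi\rceil.$$
Let $T\subset\mathcal X^k$ be a type class whose letter counts differ from $kr_x$ by less than one. For large $S$, the standard bounds on type classes [13, Sec. 11.1] give
$$|T|\ge ck^{-n}e^{k\mathbb H(\boldsymbol r)}\ge2SM^k,\qquad \boldsymbol t^k(T)\ge ck^{-n}e^{-k\rho\xi}\ge S^{-\rho}(\log S)^{-O(1)}.$$
The word $X^k$ is a function of $(\sigma_0,U^k)$, so it takes at most $SM^k$ values. At least half of $T$ is never produced. Thus
$$k\,\delta(f)\overset{(a)}\ge\mathbb D(P_k\|\boldsymbol t^k)\overset{(b)}\ge-\log\boldsymbol t^k(\operatorname{supp}P_k)\ge\tfrac12\boldsymbol t^k(T),$$
where (a) is (1) and (b) is the log-sum inequality. ∎

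### B. Exponential Limit for Every $M$

We call $\boldsymbol t$ *$M$-generic* if it has an entry that is neither a multiple of $1/M$ nor a Liouville number. Recall that an irrational $\tau$ is not Liouville precisely when $|\tau-a/b|\ge cb^{-\nu}$ for some $c,\nu>0$ and all fractions $a/b$. Almost every pmf is $M$-generic. So is every pmf with algebraic entries that is not $M$-type.

**Proposition 2.** *Let $\boldsymbol t$ be $M$-generic. For every $(M,S)$-mapping, even one with outputs outside $\mathcal X$, there is a $k\le S$ with*
$$\|P_k-\boldsymbol t^k\|\ge e^{-cS}.\tag{4}$$
*Consequently, $\delta(M,S)\ge e^{-O(S)}$.*

*Proof.* We may assume there are exactly $S$ states. Let $\tau=t_x$ be the entry in the definition, let $\boldsymbol\pi$ be the stationary pmf, and put $p_k=P_k(x\cdots x)$, $p_0=1$.

First, let $\tau$ be irrational. By the Markov chain tree theorem [14], $\pi_\sigma$ is proportional to the number of spanning trees of the transition multigraph that are directed toward $\sigma$. This number is at most $M^{S-1}$. Hence $p_1$ is a fraction with denominator at most $SM^S$, and $|p_1-\tau|\ge e^{-O(S)}$.

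Second, let $\tau=a/b$. Let $A_{\sigma\sigma'}$ count the digits that lead from $\sigma$ to $\sigma'$ with output $x$, so that $M^kp_k=\boldsymbol\pi A^k\boldsymbol 1$. The characteristic polynomial $\chi(z)=\sum_k\chi_kz^k$ of $A$ is monic with integer coefficients. Since $M\tau$ is rational but not an integer, it is not a root, and so $|\chi(M\tau)|\ge b^{-S}$. By the Cayley–Hamilton theorem,
$$\chi(M\tau)=\sum_{k=0}^S\chi_kM^k(\tau^k-p_k).$$
The eigenvalues of $A$ have modulus at most $M$, so $\sum_k|\chi_k|M^k\le(2M)^S$. Thus $|\tau^k-p_k|\ge(2Mb)^{-S}$ for some $k\le S$.

This proves (4). The last claim follows from (1) and Pinsker's inequality. ∎

If the state consists of the last few digits, then $P_1$ is $MS$-type. For almost every $\boldsymbol t$, such a mapping converges only polynomially in $MS$. A plain shift register therefore cannot approach the limit of Prop. 2.

## IV. Mappings for $M\le n$

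**Proposition 3.** *For large $S$, the following hold.*

1. *If $\mathbb H(\boldsymbol t)<\log M<\log n$, then $\delta(M,S)\le S^{-\rho}(\log S)^c$.*
2. *If $M=n$, then $\delta(M,S)\le\exp(-cS^{1/(2n+4)})$.*

The machine works in frames of $k$ steps. In each frame, it emits a word uniformly from a set that we call a bundle. The digits not needed for this select the bundle of the next frame. Subsections A–C describe the construction for any $M$, and Subsection D proves the proposition.

### A. Bundles

Let $\boldsymbol r$ be as in (3) if $M<n$, and uniform if $M\ge n$. Define the *load* of a word $w=w_1\cdots w_\ell$ by
$$R(w)=\max_{0\le j\le\ell}\ \prod_{i=1}^j\frac1{Mr_{w_i}},\qquad\text{so that}\qquad R(xw)=\max\Big\{1,\frac{R(w)}{Mr_x}\Big\}.\tag{5}$$
If $M\ge n$, all loads equal $1$.

The following algorithm builds a partition $\mathcal B_\ell$ of $\mathcal X^\ell$ for each $\ell\le k$. The parts are the *bundles*. The algorithm grows words backward, as in asymmetric numeral systems [15], and it postpones carries, as in carry-save addition.

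---

**Algorithm 1.**

Let $\mathcal B_0$ have one bundle, which contains the empty word. For $\ell=1,\dots,k$:

1. Form the sets $xB=\{xw:w\in B\}$ for $x\in\mathcal X$, $B\in\mathcal B_{\ell-1}$.
2. Sort them into classes of equal type, load, and cardinality.
3. In each class, form as many disjoint groups of $M$ sets as possible. The union of each group is a *merged* bundle of $\mathcal B_\ell$.
4. Each remaining set is a *single* bundle of $\mathcal B_\ell$.

---

By induction and (5), the words of a bundle $B$ share their type and their load $R(B)$. Also, $|B|=M^{h(B)}$ for an integer $h(B)$, the *height*. Each length has at most $G$ classes, where $G=(k+1)^{2n}$ if $M<n$ and $G=(k+1)^n$ if $M\ge n$.

**Lemma 1.** *For $\ell\le k$, we have $\Phi_\ell:=\sum_{B\in\mathcal B_\ell}1/R(B)\le M(k+1)G$.*

*Proof.* Each class leaves fewer than $M$ single bundles, and loads are at least $1$. Hence
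$$\Phi_\ell\le\frac1M\sum_{B\in\mathcal B_{\ell-1}}\sum_x\frac1{R(xB)}+MG\overset{(a)}\le\sum_{B\in\mathcal B_{\ell-1}}\sum_x\frac{r_x}{R(B)}+MG=\Phi_{\ell-1}+MG,$$
where (a) follows from (5). Finally, $\Phi_0=1$. ∎

A bundle is emitted as follows. From a merged bundle $\bigcup_{u}x_uB_u$, read the digit $u$, output $x_u$, and continue with $B_u$. We call this step *busy*. From a single bundle $xB'$, output $x$ and continue with $B'$. This step does not need its digit, and we call it *spare*. Starting from $B$, there are exactly $h(B)$ busy steps, and the output is uniform on $B$.

### B. Samplers

Let $\boldsymbol\theta$ be a pmf on $N$ *labels*. A *sampler* that reads $m$ digits is a graph with layers $0,\dots,m$. Each node before the last layer has one edge to the next layer for each digit. The nodes of layer $0$ are called *levels*, and the nodes of layer $m$ are pairs of a label and a level. Uniform digits thus take a level $J$ to a pair $(a,J')$.

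The sampler has *error* at most $\epsilon$ if the chain $J\mapsto J'$ has a stationary pmf $\boldsymbol\mu$ such that, for $J\sim\boldsymbol\mu$, the pmf of $(a,J')$ is within $\epsilon$ of $\boldsymbol\theta\times\boldsymbol\mu$.

The simplest example is the *comparator*, a serial form of Gallager's mapping. It has one level. Quantize $\boldsymbol\theta$ to an $M^m$-type pmf as in [3], assign consecutive intervals of $\{0,\dots,M^m-1\}$ to the labels, and read a number starting with its most significant digit. A node records the label if it is already determined, and the prefix read so far otherwise.

The error is at most $NM^{-m}$, and it is zero if $\boldsymbol\theta$ is $M^m$-type. In each layer, a label can be reached from at most three nodes: its own node and the prefixes that contain the two ends of its interval. So there are at most $3N(m+1)$ nodes.

### C. Assembling the Machine

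Fix $m\le k$ and *admit* some bundles of $\mathcal B_k$, all of height at most $k-m$. The labels are the admitted bundles and, if it is nonempty, the set $\perp$ of all other words of length $k$. Put $\theta_a=\boldsymbol t^k(a)$, and take a sampler for $\boldsymbol\theta$ that reads $m$ digits.

With $\ell$ steps left in the frame, the state is a pair $(B,v)$. Here $v$ is a sampler node, and $B$ is a bundle of $\mathcal B_\ell$ or a symbol $\mathrm{off}_\ell$. Bundles are emitted as above. In an off state, the output is $1$ and the step is spare, until the frame ends. Each spare digit advances the sampler until it has finished.

A frame has at least $m$ spare steps, so the sampler always reaches a pair $(a,J')$. The next frame starts in the state $(a,J')$, where $\perp$ stands for $\mathrm{off}_k$. To save states, we may also *prune* some pairs $(B,v)$. The machine then enters $(\mathrm{off}_\ell,v)$ in their place.

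Start the first frame in the result of a sampler run from $\boldsymbol\mu$. The frames then form a stationary sequence.

**Lemma 2.** *Suppose the machine has at most $S$ states, the sampler has error at most $\epsilon_1$, and a frame visits an off state with probability $\epsilon_2$. If $\epsilon_1+\epsilon_2\le\epsilon\le1/2$, then $\delta(M,S)=O(\epsilon\log(1/\epsilon))$.*

*Proof.* The state determines whether the next step is busy or spare. We may therefore assume that each frame draws its busy and its spare digits from two independent uniform streams. The pairs $(a_i,J_i)$ that start the frames are driven by the spare streams alone.

Let $W_i$ be the word that the busy stream of frame $i$ would produce from $a_i$ without pruning. If $a_i=\perp$, draw $W_i$ from $\boldsymbol t^k(\cdot\,|\perp)$ with fresh randomness. In both cases, $W_i$ has the conditional pmf $\boldsymbol t^k(\cdot\,|a_i)$. So $(W_i,J_i)$ is within $\epsilon_1$ of $\boldsymbol t^k\times\boldsymbol\mu$, and $J_i\sim\boldsymbol\mu$.

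For $1\geq p\ge q>0$, we have $p\log(p/q)\le(p-q)(1+\log(1/q))$. Every pmf $P$ on $\mathcal X^k$ thus satisfies
$$\mathbb D(P\|\boldsymbol t^k)\le\big(1+k\log(1/t_{\min})\big)\|P-\boldsymbol t^k\|.\tag{6}$$
Given $J_i$, the later words are independent of $W_i$. The chain rule in reverse order gives $\mathbb H(W_1\cdots W_j)\ge j\,\mathbb H(W_1|J_1)$. With (6), we get
$$\frac1j\mathbb D(P_{W_1\cdots W_j}\|\boldsymbol t^{kj})\le\sum_l\mu_l\,\mathbb D(P_{W_1|J_1=l}\|\boldsymbol t^k)=O(k\epsilon).$$

The actual output of frame $i$ differs from $W_i$ with probability at most $\epsilon$. This raises the mean of $-\log\boldsymbol t^k$ by $O(k\epsilon)$ per frame. By Fano's inequality, it lowers the entropy by at most $O(\epsilon\log(1/\epsilon)+k\epsilon)$ per frame. Dividing by $k$ gives the claim. ∎

### D. Proof of Proposition 3

If $M=n$ and $\boldsymbol t$ is uniform, then $\delta(M,1)=0$. Otherwise $\mathbb H(\boldsymbol t)<\log M$, and we put
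$$m=\Big\lfloor\frac k2\Big(1-\frac{\mathbb H(\boldsymbol t)}{\log M}\Big)\Big\rfloor.$$
The words of a bundle are equiprobable. A word $w$ in a bundle of height above $k-m$ therefore has $-\log\boldsymbol t^k(w)>k(\mathbb H(\boldsymbol t)+\log M)/2$. By Hoeffding's inequality,
$$\boldsymbol t^k\{w:\text{the bundle of }w\text{ has height above }k-m\}\le e^{-ck}.\tag{7}$$
We use the comparator for both statements.

*Statement 2.* Admit all bundles of height at most $k-m$ and prune nothing. By Lemma 1, there are $O(k^{n+1})$ labels and $O(k^{n+2})$ bundles in total. The comparator has $O(k^{n+2})$ nodes, so the machine has $O(k^{2n+4})$ states. By (7) and the error bound of the comparator, $\epsilon_1+\epsilon_2$ is exponentially small in $k$. Lemma 2 gives the statement.

*Statement 1.* Let $\Lambda$ be large and $k=\lceil c_1\log\Lambda\rceil$. Admit the bundles with height at most $k-m$ and load at most $\Lambda$. There are $N\le\Lambda\Phi_k+1$ labels. For a large enough constant $c_1$, both $\epsilon_1=NM^{-m}$ and the bound (7) are at most $\Lambda^{-\rho}$.

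Put $R(\perp)=1$, and let $\omega(v)$ be the least load of a label that can be reached from the node $v$. Since each label is reached from at most three nodes per layer,
$$\sum_v1/\omega(v)\le3(m+1)(\Phi_k+1).$$
Prune all pairs with $R(B)\omega(v)>\Lambda$. By Lemma 1, the number of remaining pairs is at most
$$\Lambda\sum_B\frac1{R(B)}\sum_v\frac1{\omega(v)}\le\Lambda k^{O(1)}.$$
The number of off states is also at most $\Lambda k^{O(1)}$.

Let $W,W'$ be two consecutive words from the proof of Lemma 2. They are independent, and each is within $\epsilon_1$ of $\boldsymbol t^k$. During the frame of $W$, the current bundle contains a suffix of $W$, and $\omega(v)\le R(W')$. So the frame visits an off state only if $W$ lies in the event in (7), or if a nonempty suffix $w$ of $W$ has $R(w)R(W')>\Lambda$. Under $\boldsymbol t^\ell$, (5) and (3) give
$$\mathbb E[R^\rho]\le\sum_{j=0}^\ell\Big(\sum_xt_x(Mr_x)^{-\rho}\Big)^j=\ell+1.$$
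By Markov's inequality and a union bound over the suffixes,
$$\epsilon_2\le2\epsilon_1+\Lambda^{-\rho}+k(k+1)^2\Lambda^{-\rho}.$$
Lemma 2 now gives the rate $\Lambda^{-\rho}(\log\Lambda)^{O(1)}$ with $\Lambda(\log\Lambda)^{O(1)}$ states. Choose $\Lambda=S/(\log S)^{c}$ with $c$ large enough. ∎

## V. Mappings for $M>n$

**Proposition 4.** *If $M>n$, then $\delta(M,S)\le\exp(-S/(\log S)^c)$ for large $S$.*

The comparator needs about $L$ digits for an error $M^{-L}$. We now build a sampler that needs only $O(\log^2L)$ digits. Its precision comes from rare levels: level $j$ has stationary probability about $M^{-j}$. The sampler must multiply each of these $L$ probabilities by the $L$-digit number $\theta_a$. Done directly, this takes about $L^2$ edges. Fast multiplication takes far fewer, but it subtracts, and probability flows cannot be subtracted. The first lemma removes this obstacle.

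### A. Multiplication Without Subtraction

A *network* is a directed acyclic multigraph with inputs $0,\dots,L-1$ and separate outputs $0,\dots,L-1$. Outputs have no outgoing edges. The *size* counts vertices and edges, and the *depth* is the length of a longest path.

We use the following result of Cantor and Kaltofen [16]. Two integer polynomials of degree below $\ell$ can be multiplied by a circuit of $O(\ell\log\ell\log\log\ell)$ binary additions, subtractions, and multiplications, with depth $O(\log\ell)$. The circuit is bilinear: each multiplication combines a linear form in the coefficients of one factor with a linear form in those of the other. We remove the subtractions with a linear version of Berkowitz's device for slice functions [17].

**Lemma 3.** *Let $L\geq4$ be a power of two. There are positive integers $Z=L^{O(1)}$ and $\Delta=O(\log^2L)$ with the following property. For all digits $g_1,g_2,\dots$, some network of size $L(\log L)^{O(1)}$, depth at most $\Delta$, and out-degree at most two has exactly $Z+g_{i-j}$ paths from input $i$ to output $j$ if $i>j$, and none if $i\le j$.*

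*Proof.* Give input $i$ a variable $x_i$, and let every other vertex compute the sum over its incoming edges. Output $j$ must compute $\sum_{i>j}(Z+g_{i-j})x_i$.

Partition the pairs $i>j$ into squares $I\times I'$, where $I$ and $I'$ are the upper and lower halves of a dyadic interval. The side lengths sum to $O(L\log L)$. We treat each square separately and add the results at the outputs.

For one square, the forms $y_j=\sum_{i\in I}g_{i-j}x_i$, $j\in I'$, are coefficients of a product of two polynomials of degree below $2|I|$. Substitute the digits into the circuit of [16]. Each multiplication becomes a multiplication by an integer of modulus $L^{O(1)}$, which we replace by $O(\log L)$ doublings and signed additions. The result is a graph that computes the $y_j$, with edge signs $\pm1$, in-degree at most two, size $|I|(\log L)^{O(1)}$, and depth $O(\log L)$.

Put $s=\sum_{i\in I}x_i$. Split each vertex $v$ into $v^+$ and $v^-$. A positive edge $u\to v$ becomes $u^\pm\to v^\pm$, and a negative edge becomes $u^\pm\to v^\mp$. Feed $x_i$ into $i^+$ and $s-x_i$ into $i^-$. The latter needs no subtraction, since it is a sum of $\log_2|I|$ nodes of a binary tree of partial sums.

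By induction, if $v$ computed the form $y$, then $v^\pm$ computes $\pm y+z_v^\pm s$ for integers $z_v^\pm$. They satisfy $0\le z_v^\pm\le2^{O(\log L)}$, because the in-degree is at most two. Let $Z=L^{O(1)}$ bound them for all squares and all digits. Add $(Z-z_j^+)s$ to the positive copy of the vertex for $y_j$, using a chain of doublings of $s$. This gives $y_j+Zs$, as required.

Finally, replace the outgoing edges of each vertex by a binary tree. This preserves the path counts and multiplies the size by $O(1)$ and the depth by $O(\log L)$. ∎

A *walk* in the network reads $\Delta$ digits. Number the outgoing edges of each vertex from $0$, and give each output one loop. The digit $u$ selects edge $u$. If there is no such edge, the walk is *lost*. Each path has probability $M^{-\Delta}$, so the walk goes from input $i$ to output $j<i$ with probability
$$(Z+g_{i-j})M^{-\Delta}.\tag{8}$$

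### B. The Ladder Sampler

**Lemma 4.** *Let $L\ge4$ be a power of two and let $\boldsymbol\theta$ be a positive pmf on $N\le L$ labels. There is a sampler for $\boldsymbol\theta$ that reads $O(\log^2L)$ digits, has at most $NL(\log L)^{O(1)}$ nodes, and has error $O(L^3M^{-L})$. The constants depend only on $M$.*

*Proof.* The levels are $0,\dots,L-1$. Let $a^*$ be a most likely label, and let $p$ be a power of $M$ with $1/(M^3N)\le p\le1/(M^2N)$. Put $\theta'_{a^*}=\theta_{a^*}-Mp>0$, and $\theta'_a=\theta_a$ for the other labels. With $Z$ and $\Delta$ from Lemma 3, let $b$ be the least integer with
$$N(MZ+M^\Delta)M^{-b}\le p/2.\tag{9}$$
Then $b=O(\log^2L)$.

For each label $a$, let $d_a\ge0$ be the least integer with $\theta'_aM^{b+d_a}\ge Z$. Expand the non-negative number $\theta'_aM^{b+d_a}-Z/(M-1)$ in base $M$. This gives an integer $g_{a,0}\ge0$ and digits $g_{a,1},g_{a,2},\dots$ with
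$$\theta'_aM^{b+d_a}=g_{a,0}+\sum_{l\ge1}(Z+g_{a,l})M^{-l}.\tag{10}$$
By the minimality of $d_a$, we have $g_{a,0}\le\theta'_aM^b+MZ$. Let network $a$ be the network of Lemma 3 for the digits $g_{a,1},g_{a,2},\dots$.

---

**Algorithm 2.** At level $i$, choose one of the following moves.

- With probability $p$, *climb*: return $(a^*,i+1)$.
- For each $a$, with probability $g_{a,0}M^{-b}$, *shift*: return $(a,i-d_a)$.
- For each $a$, with probability $M^{\Delta-b}$, *walk* from input $i$ of network $a$. If the walk ends at output $j$, return $(a,j-d_a)$.
- With the remaining probability, *reset*: return $(a^*,0)$.

If the walk is lost or the new level is out of range, reset instead.

---

By (9), the first three kinds of moves have total probability at most
$$p+(1-Mp)+p/2\le1-p/2.$$
So the algorithm is well defined, and it resets with probability at least $p/2$ from every level.

All move probabilities are multiples of $M^{-b}$. A comparator therefore selects the move exactly from $b$ digits, using $O(NLb)$ nodes including the stored level. A further $\Delta$ digits carry out the walk, while the other moves wait. This gives the stated numbers of digits and nodes.

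To bound the error, draw the level from the pmf $\mu^0_i=\lambda M^{-i}$, where $\lambda\le1$ normalizes. The pair $(a,j)$ is reached by a shift from level $j+d_a$ and by a walk from the levels $j+d_a+l$, $l\ge1$. If the levels continued beyond $L-1$, then by (8) and (10) these moves would contribute
$$\lambda M^{-j-d_a-b}\Big(g_{a,0}+\sum_{l\ge1}(Z+g_{a,l})M^{-l}\Big)=\theta'_a\mu^0_j.$$
The term of level $i$ is at most $M^{-i}$, so the missing terms sum to at most $2M^{-L}$. For $j\ge1$, climbing adds $p\mu^0_{j-1}=Mp\,\mu^0_j$ to $(a^*,j)$. Hence every pair $(a,j)\ne(a^*,0)$ has probability between $\theta_a\mu^0_j-2M^{-L}$ and $\theta_a\mu^0_j$. The returned pair is thus within
$$\epsilon_0:=2NLM^{-L}$$
of $\boldsymbol\theta\times\boldsymbol\mu^0$.

Let $\boldsymbol\mu$ be stationary for the level chain. Because of the resets, one run contracts variational distance by the factor $1-p/2$. Therefore
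$$\|\boldsymbol\mu-\boldsymbol\mu^0\|\le(1-p/2)\|\boldsymbol\mu-\boldsymbol\mu^0\|+\epsilon_0,$$
so $\|\boldsymbol\mu-\boldsymbol\mu^0\|\le2\epsilon_0/p$. The error is at most $\epsilon_0+2\|\boldsymbol\mu-\boldsymbol\mu^0\|=O(L^3M^{-L})$. ∎

### C. Proof of Proposition 4

Let $L$ be a large power of two, and let $c_2\log^2L$ bound the number of digits in Lemma 4. Put
$$k=\Big\lceil\frac{c_2\log^2L}{1-\log_Mn}\Big\rceil.$$
A bundle has at most $n^k$ words, so its height is at most $k\log_Mn\le k-c_2\log^2L$. We can therefore admit every bundle of $\mathcal B_k$. This is where $M>n$ is needed.

By Lemma 1, there are $N=O(k^{n+1})\le L$ labels and $O(k^{n+2})$ bundles in total. Use the ladder sampler and prune nothing. The machine has $L(\log L)^{O(1)}$ states and never visits an off state. By Lemmas 2 and 4, its rate is $O(L^4M^{-L})$. Taking the largest $L$ for which there are at most $S$ states proves the proposition. ∎

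### D. Summary

Propositions 1–4 together give our main result.

**Theorem 1.** *Fix $M\ge2$ and a pmf $\boldsymbol t$ with $n\geq2$ entries, all positive. For large $S$, the following hold.*

1. *If $\mathbb H(\boldsymbol t)<\log M<\log n$ and $\rho$ solves (2), then*
$$S^{-\rho}(\log S)^{-c}\le\delta(M,S)\le S^{-\rho}(\log S)^c.$$
2. *If $M=n$, then $\delta(M,S)\le\exp(-cS^{1/(2n+4)})$.*
3. *If $M>n$, then $\delta(M,S)\le\exp(-S/(\log S)^c)$.*
4. *If $\boldsymbol t$ is $M$-generic, then $\delta(M,S)\ge\exp(-cS)$.*

For example, let $\boldsymbol t=(0.8,0.1,0.1)$. A binary interface gives a power law with $\rho\approx0.17$. A quaternary interface gives $\exp(-S^{1-o(1)})$.

## VI. Approaching Capacity

### A. The Gap to Capacity

Consider a memoryless channel with a finite input alphabet, an arbitrary output alphabet, transition laws $Q_x$, and capacity $\mathsf C>0$. Let $\boldsymbol t$ achieve capacity, let $\mathcal X$ be its support, and let $n=|\mathcal X|$. The output law $Q=\sum_xt_xQ_x$ satisfies $\mathbb D(Q_x\|Q)\le\mathsf C$ for all $x$, with equality on a set $\mathcal X^*\supseteq\mathcal X$ [2, Sec. 4.5].

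We call the channel *regular* if the laws $Q_x$, $x\in\mathcal X^*$, are linearly independent. Every binary-input channel with $\mathsf C>0$ is regular. So is the Gaussian channel with any fixed finite constellation.

A mapping may use all channel inputs. Its gap to capacity is
$$\gamma(f)=\mathsf C-\lim_{k\to\infty}\frac1k\,\mathbb I(X^k;Y^k),$$
and $\gamma(M,S)$ is the least gap of an $(M,S)$-mapping. Since $\mathbb I(X^k;Y^k)$ is subadditive,
$$\mathbb D(P_{Y^k}\|Q^k)+k\,\mathbb E\big[\mathsf C-\mathbb D(Q_{X_1}\|Q)\big]=k\mathsf C-\mathbb I(X^k;Y^k)\le k\gamma(f).\tag{11}$$

Codes for uniform inputs can approach the rate $\mathsf C-\gamma(f)$. Indeed, $\mathbb I(U^k;Y^k|\sigma_0)\ge\mathbb I(X^k;Y^k)-\log S$. Restarting in the best state every $k$ steps thus gives a memoryless channel with symmetric capacity at least $k(\mathsf C-\gamma(f))-\log S$.

**Theorem 2.** *Fix the channel and $M\ge2$. For large $S$, the following hold.*

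1. *If $\log M<\mathsf C$, then $\gamma(M,S)\ge\mathsf C-\log M$.*
2. *If $\log M>\mathsf C$, then $\gamma(M,S)\le S^{-c}$.*
3. *If $M=n$, then $\gamma(M,S)\le\exp(-cS^{1/(2n+4)})$. If $M>n$, then $\gamma(M,S)\le\exp(-S/(\log S)^c)$.*
4. *If the channel is regular and $M<n$, then $\gamma(M,S)\ge S^{-c'}$ for a constant $c'$.*
5. *If the channel is regular and $\boldsymbol t$ is $M$-generic, then $\gamma(M,S)\ge\exp(-cS)$.*

*In particular, on a regular channel the gap decays faster than every power of $S$ if and only if $M\ge n$.*

### B. Proof of Theorem 2

*Statements 1 and 3.* The first follows from $\mathbb H(X^k)\le\log S+k\log M$. For a mapping with outputs in $\mathcal X$, the expectation in (11) vanishes, and data processing gives $\gamma(f)\le\delta(f)$. Statement 3 now follows from Theorem 1.

*Statements 4 and 5.* Write $\gamma=\gamma(f)$. Both terms on the left of (11) are non-negative. So the probability $\eta$ that $X^k$ has a letter outside $\mathcal X^*$ is $O(k\gamma)$, and $\|P_{Y^k}-Q^k\|\le\sqrt{k\gamma/2}$.

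By regularity, there are bounded functions $\phi_x$ with $\int\phi_x\,dQ_{x'}=\mathbb 1\{x=x'\}$ for $x,x'\in\mathcal X^*$. Integrating products of these functions recovers a signed measure on $(\mathcal X^*)^k$ from its channel output. This operation has norm at most $\kappa^k$, where $\kappa=\sup_y\sum_x|\phi_x(y)|$. Apply it to the restriction of $P_k$ to $(\mathcal X^*)^k$, minus $\boldsymbol t^k$. Since $\gamma\le\mathsf C$, we get
$$\|P_k-\boldsymbol t^k\|\le\eta+\kappa^k\big(\eta+\sqrt{k\gamma/2}\big)\le K^k\sqrt\gamma\tag{12}$$
for a constant $K\geq1$.

Statement 5 follows from (12) and (4). For Statement 4, take the least $k$ with $n^k>SM^k$, so that $k=O(\log S)$. Some word of $\mathcal X^k$ is never produced. The left side of (12) is therefore at least $t_{\min}^k$, and $\gamma\ge(t_{\min}/K)^{2k}$.

*Statement 2.* We apply the resolvability argument of [18], [19] to a random trellis. Let $\iota(x,y)=\log\frac{dQ_x}{dQ}(y)$. For $X\sim\boldsymbol t$, the variable $\iota(X,Y)$ is bounded above and has mean $\mathsf C<\log M$. So there is an $s\in(0,1]$ with
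$$\beta:=M^{-s}\,\mathbb E[e^{s\iota(X,Y)}]<1.$$

Let $X_i=F_i(U_{i-\nu},\dots,U_i)$. The tables $F_1,\dots,F_k$ have independent entries drawn from $\boldsymbol t$, and they repeat with period $k$. This mapping has $kM^\nu$ states.

Let $U'$ be an independent copy of the digits, and let $\mathcal A$ be the set of times $i\le k$ at which the windows of $U$ and $U'$ agree. The density $dP_{Y^k}/dQ^k$ is the mean over $U'$ of $\prod_ie^{\iota(X'_i,Y_i)}$, where $X'$ is the output for $U'$. Given $(U,X^k,Y^k)$, the factors with $i\notin\mathcal A$ involve fresh table entries and have mean one. Jensen's inequality gives
$$\mathbb E_F\,\mathbb D(P_{Y^k}\|Q^k)\le\mathbb E\log\mathbb E_{U'}\prod_{i\in\mathcal A}e^{\iota_i},$$
where the $\iota_i=\iota(X_i,Y_i)$ are independent and identically distributed.

A maximal interval $I$ of $\mathcal A$ forces $|I|+\nu$ digits to agree, and different maximal intervals involve disjoint digits. With $I$ running over all nonempty intervals in $\{1,\dots,k\}$, we obtain
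$$\mathbb E_F\,\mathbb D(P_{Y^k}\|Q^k)\le\sum_I\mathbb E\log\Big(1+M^{-\nu-|I|}\prod_{i\in I}e^{\iota_i}\Big)\overset{(a)}\le\frac{kM^{-s\nu}}{s}\cdot\frac\beta{1-\beta},$$
where (a) uses $\log(1+z)\le z^s/s$.

Fix tables that meet this bound. A period depends on the earlier periods only through $\nu$ digits, which adds at most $\nu\log M$ per period to the relative entropy. By the identity in (11),
$$\gamma(f)\le O(M^{-s\nu})+\frac{\nu\log M}k.$$
Choose $k=M^\nu$ and the largest $\nu$ with $M^{2\nu}\le S$. ∎

### C. Conclusions

A fixed interface with $\log M>\mathsf C$ suffices to approach capacity. On regular channels, the memory needed for a gap $\epsilon$ drops from a power of $1/\epsilon$ to at most a power of $\log(1/\epsilon)$ exactly when $M$ reaches $n$. With one more symbol and an $M$-generic target, the number of states is $\log(1/\epsilon)$ up to powers of $\log\log(1/\epsilon)$.

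The results are asymptotic, and the logarithmic factors in our constructions are too large for direct use with small trellises. Two exponents remain open: the best power of $S$ in the stretched exponential at $M=n$, and the exact power law of the gap to capacity for $\mathsf C<\log M<\log n$.
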